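\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Three-Term Recursion for Composing\\ Differential Privacy with Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact composition theorem of Ghazi and Issa, for mechanisms that are $(\eps,\delta)$-differentially private and have total variation at most $\eta$, is given a short, self-contained proof. An inequality between real numbers is integrated over the history of the interaction, which yields a three-term recursion for the adversary's Bayes risk. The theorem is then read off from a trinomial expansion. Neither Blackwell's theorem nor any earlier composition theorem is used. All parameter values and arbitrary output spaces are treated at once, and the whole privacy region is shown to be attained.
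\end{abstract}

\section{Introduction}

An analyst who queries a sensitive database repeatedly can tailor each question to the answers already received. Differential privacy (DP)~\cite{DMNS,DKMMN} limits what one answer reveals about an individual, and a composition theorem limits what the whole exchange reveals. For $(\eps,\delta)$-DP, the best possible limit was found by Kairouz \emph{et al.}~\cite{KOV}.

Ghazi and Issa~\cite{GI} observed that this limit improves if each mechanism is also known to have total variation at most $\eta$ ($\eta$-TV). Their main result~\cite[Theorem 2]{GI} determines the resulting privacy region exactly. The difficult direction is the converse, which says that no adaptive strategy does better than repeating one particular mechanism. They prove it by simulating every other strategy from that mechanism, using a theorem of Blackwell~\cite{Blackwell}.

In this paper, we prove the same theorem directly from the definitions. Once the adversary's test and all answers but the last are fixed, the last mechanism matters only through two error probabilities, and the privacy assumptions are three linear constraints on these two numbers. The argument has the following parts:
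\begin{itemize}
\item We show that the Bayes risk of the extremal mechanism obeys a three-term recursion, whose solution is the formula of~\cite{GI} (Sections~\ref{sec:dom} and~\ref{sec:composed}).
\item We deduce from the three linear constraints that every adaptive composition obeys the same recursion as an inequality (Section~\ref{sec:converse}).
\item We check that the resulting bounds describe the entire privacy region (Section~\ref{sec:region}).
\end{itemize}

{\bf Prior Work:} The theorem and its extremal mechanism are due to Ghazi and Issa~\cite{GI}, who adapted the method of~\cite{KOV}. Without the TV constraint, Murtagh and Vadhan~\cite{MV} replaced Blackwell's theorem by an explicit simulator. Cadir \emph{et al.}~\cite{CNS1,CNS2} recently extended the result of~\cite{GI} to several simultaneous DP constraints. General adaptive composition theorems were proved by Dong, Roth, and Su~\cite[Theorem 3.2]{DRS} for tradeoff functions, and by Zhu \emph{et al.}~\cite[Theorem 10]{ZDW} for dominating pairs.

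The argument of Zhu \emph{et al.} is the closest to ours, and we take from it the idea of conditioning on the history while tracking all likelihood ratio thresholds at once. Interpolation between finitely many DP constraints, which we use in scalar form, underlies the discretization of Doroshenko \emph{et al.}~\cite{Dots}. Recursions for optimal composition are also known: see Dong, Durfee, and Rogers~\cite{DDR} for exponential mechanisms, and Chourasia \emph{et al.}~\cite{CJS}, who derive one for $(\eps,\delta)$-DP through Laplace transforms. Our contribution is the reduction of the whole converse to the scalar inequality in Lemma~\ref{lem:scalar}. None of the works above is needed to check the proof.

\section{Preliminaries and Definitions}

Databases are elements of $\mathcal{X}^m$, with $m\ge1$ and $|\mathcal{X}|\ge2$, and two of them are neighbors if they disagree in exactly one coordinate. A mechanism $M$ assigns to each database $D$ a random output $M(D)$ in an arbitrary measurable space. All sets below are measurable.

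\begin{Definition}[DP and TV]\label{def:dp}
We call $M$ $(\eps,\delta)$-DP if
\[
\Pr(M(D_0)\in A)-e^\eps\Pr(M(D_1)\in A)\le\delta
\]
for every set $A$ and every ordered pair of neighbors $(D_0,D_1)$. We call it $\eta$-TV if it is $(0,\eta)$-DP.
\end{Definition}

Let $P_0$ and $P_1$ be distributions with densities $p_0$ and $p_1$ with respect to a measure $\mu$, such as $P_0+P_1$. The test that decides for $P_0$ on a set $A$ has the \emph{error pair} $(x,y)=(P_0(A^c),P_1(A))$. The \emph{ROC curve} $f(t)$, $t\in[0,1]$, is the infimum of $y$ over all tests, randomized ones included, that have $x\le t$.

\begin{Definition}[Bayes Risk]
For weights $u,v\ge0$, the risk of $(P_0,P_1)$ is
\begin{align}\label{eq:risk}
R(u,v)=\min_A\,\{uP_0(A^c)+vP_1(A)\}=\int\min\{up_0,vp_1\}\,d\mu .
\end{align}
\end{Definition}

The second equality holds because each point contributes $vp_1$ if it is in $A$, and $up_0$ otherwise. For the same reason, randomized tests do no better, and $A$ is a minimizer whenever
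\begin{align}\label{eq:minimizer}
\{up_0>vp_1\}\subseteq A\subseteq\{up_0\ge vp_1\}.
\end{align}
Rearranging Definition~\ref{def:dp}, a mechanism is $(\eps,\delta)$-DP exactly when its output distributions on every ordered pair of neighbors satisfy
\begin{align}\label{eq:dp-risk}
R(1,e^\eps)\ge1-\delta .
\end{align}

\section{Main Result: Adaptive Composition}

We work in the model of~\cite{GI}:
\begin{itemize}
\item The true database is one of two neighbors, $D_0$ and $D_1$.
\item In round $i=1,\dots,k$, the history $h$ of the first $i-1$ outputs selects a mechanism $M_i(\cdot\,|h)$, which is run on the true database. The dependence on $h$ is measurable, and $M_i(\cdot\,|h)$ is $(\eps,\delta)$-DP and $\eta$-TV for every $h$.
\item The \emph{$k$-fold adaptive composition} releases all $k$ outputs.
\end{itemize}

\begin{Theorem}[Ghazi and Issa~\cite{GI}]\label{thm:main}
Let $k\ge1$, $\eps\ge0$, $\delta\in[0,1]$, and $\delta\le\eta\le\delta+(1-\delta)\frac{e^\eps-1}{e^\eps+1}$. Put
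\[
\alpha=1-\frac{(\eta-\delta)(1+e^\eps)}{(1-\delta)(e^\eps-1)}\in[0,1].
\]
For $0\le j\le k$, put $c_j=(1-\delta)^k(1-\delta_j)$, where
\begin{align}\label{eq:deltaj}
\delta_j=\sum_{a=0}^{k-j-1}\binom{k}{a}\sum_{\ell=0}^{\lceil\frac{k-j-a}{2}\rceil-1}\binom{k-a}{\ell}
\left(\frac{1-\alpha}{1+e^\eps}\right)^{k-a}\alpha^a\left(e^{(k-\ell-a)\eps}-e^{(\ell+j)\eps}\right).
\end{align}
\begin{enumerate}
\item[(i)] Every $k$-fold adaptive composition of $(\eps,\delta)$-DP and $\eta$-TV mechanisms is $(j\eps,1-c_j)$-DP for each $j=0,\dots,k$. In particular, it is $(1-c_0)$-TV.
\item[(ii)] A single such composition attains all these bounds on one pair of neighbors. Its ROC curve on that pair is the lowest one that (i) allows, namely
\[
F(t)=\max_{0\le j\le k}\max\left\{0,\;c_j-e^{j\eps}t,\;e^{-j\eps}(c_j-t)\right\}.
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
If $\eps=0$ or $\delta=1$, then $\eta=\delta$ and the fraction defining $\alpha$ is $0/0$. The numbers $c_j$ then do not depend on $\alpha$, and we take $\alpha=1$. Empty sums are zero, and $0^0=1$.
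\end{Remark}

Throughout, we write
\[
\lambda=e^\eps,\qquad q=\frac{(1-\delta)(1-\alpha)}{1+\lambda},\qquad r=(1-\delta)\alpha .
\]
Then $q,r\ge0$ and $(\lambda-1)q=\eta-\delta$, so that
\begin{align}\label{eq:qr}
\lambda q+r+q=1-\delta,\qquad q+r+q=1-\eta .
\end{align}
Let $R_i$ be the risk of the two distributions of the first $i$ outputs, under $D_0$ and $D_1$. In particular, $R_0(u,v)=\min\{u,v\}$. The proof consists of showing that, for all $u,v\ge0$,
\begin{align}\label{eq:rec}
R_i(u,v)\ \ge\ q\,R_{i-1}(\lambda u,v)+r\,R_{i-1}(u,v)+q\,R_{i-1}(u,\lambda v),
\end{align}
and that one mechanism gives equality in every round.

\subsection{Comparison}

The converse in~\cite{GI} translates the privacy constraints into a bound on ROC curves and matches this bound with the curve of the dominating mechanism. It then obtains a simulator from Blackwell's theorem, and refers to~\cite{KOV} for the argument that assembles the simulators across adaptive rounds. The case $\delta>0$ is computed separately. The converse of Cadir \emph{et al.} likewise passes from privacy regions to simulation, and then invokes a composition result~\cite[Remark 2 and Lemma 1]{CNS2}. Here the converse is Lemma~\ref{lem:scalar} and one integration, and $\delta$ needs no separate treatment because it is absorbed into $q$ and $r$.

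The shortest alternative that we can assemble from the literature also avoids simulation. One first proves domination for the hockey-stick divergences $1-R(1,\gamma)$ of all orders $\gamma\ge0$, then applies~\cite[Theorem 10]{ZDW}, and finally evaluates the divergence of a product. Adaptivity is then handled inside the cited theorem, whose proof uses conditional densities and makes two exchanges, replacing each of two mechanisms in turn by its dominating pair. Our integration is the counterpart of the first exchange. However, we fix the test before conditioning, so the comparison of distributions becomes a comparison of numbers and no conditional densities arise. The second exchange reduces to substituting~\eqref{eq:rec} into itself.

\subsection{Discussion}

The proof of~\eqref{eq:rec} uses only the privacy of round $i$ given the history. Hence the adversary may also choose a new pair of neighbors in each round. It may toss coins as well: these form an initial output with the same distribution under both hypotheses, which leaves $R_0$ unchanged. If the rounds have different parameters, fixed in advance, then~\eqref{eq:rec} and its case of equality hold with the $\lambda$, $q$, and $r$ of round $i$.

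The approach of~\cite{GI} yields a simulator as a by-product. We do not construct one, as Theorem~\ref{thm:main} does not require it.

\subsection{Proof}

\subsubsection{Dominating Mechanism}\label{sec:dom}
In our notation, the five-point distributions of~\cite{GI} are
\[
P_0^\star=(\delta,\ \lambda q,\ r,\ q,\ 0),\qquad P_1^\star=(0,\ q,\ r,\ \lambda q,\ \delta).
\]
Their risk is
\begin{align}\label{eq:star}
\sum_z\min\{uP_0^\star(z),vP_1^\star(z)\}=q\min\{\lambda u,v\}+r\min\{u,v\}+q\min\{u,\lambda v\}.
\end{align}
This expression is symmetric in $u$ and $v$. By~\eqref{eq:qr}, it equals $1-\delta$ at $(1,\lambda)$ and $1-\eta$ at $(1,1)$.

Fix neighbors $D_0$ and $D_1$. Let $M^\star(D)$ have distribution $P_0^\star$ if $D=D_0$, and $P_1^\star$ otherwise. On any two neighbors, its output distributions either coincide or are $P_0^\star$ and $P_1^\star$ in some order. Thus $M^\star$ is $(\eps,\delta)$-DP and $\eta$-TV, by~\eqref{eq:dp-risk}.

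\subsubsection{Composed Dominating Mechanism}\label{sec:composed}
Let $R_i^\star$ be the risk of $i$ independent runs of $M^\star$ on $D_0$ versus $D_1$. Let $p_0(h)$ and $p_1(h)$ be the two probabilities of a history $h$ of length $i-1$. Applying~\eqref{eq:star} with weights $(up_0(h),vp_1(h))$ and summing over $h$ shows that $R_i^\star$ satisfies~\eqref{eq:rec} with equality. In particular, $R_i^\star$ is symmetric in $u$ and $v$.

Expand the recursion $k$ times, and collect the terms in which the middle summand is chosen $a$ times and the last one $\ell$ times:
\[
R_k^\star(1,\lambda^j)=\sum_{a=0}^{k}\sum_{\ell=0}^{k-a}\binom{k}{a}\binom{k-a}{\ell}\,r^aq^{k-a}\min\{\lambda^{k-\ell-a},\lambda^{\ell+j}\}.
\]
Now substitute $\min\{s,t\}=s-\max\{s-t,0\}$. By the trinomial theorem, the first parts add up to $(\lambda q+r+q)^k=(1-\delta)^k$. The second parts equal $\lambda^{k-\ell-a}-\lambda^{\ell+j}$ when $2\ell+a<k-j$, which is the range of summation in~\eqref{eq:deltaj}, and vanish otherwise. Since $r^aq^{k-a}=(1-\delta)^k\alpha^a\bigl(\frac{1-\alpha}{1+\lambda}\bigr)^{k-a}$, they contribute $(1-\delta)^k\delta_j$. Therefore,
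\begin{align}\label{eq:value}
R_k^\star(1,\lambda^j)=R_k^\star(\lambda^j,1)=c_j,\qquad 0\le j\le k.
\end{align}
By~\eqref{eq:dp-risk}, none of the numbers $1-c_j$ in (i) can be lowered.

\subsubsection{Converse}\label{sec:converse}
The following inequality is all that we need about a single round.

\begin{Lemma}\label{lem:scalar}
Suppose that $x,y\ge0$ satisfy
\begin{align}\label{eq:three}
x+y\ge1-\eta,\qquad \lambda x+y\ge1-\delta,\qquad x+\lambda y\ge1-\delta .
\end{align}
Then, for all $u,v\ge0$,
\begin{align}\label{eq:scalar}
ux+vy\ \ge\ q\min\{\lambda u,v\}+r\min\{u,v\}+q\min\{u,\lambda v\}.
\end{align}
\end{Lemma}

\begin{IEEEproof}
By symmetry, assume $u\ge v$. By~\eqref{eq:qr} and the first two constraints in~\eqref{eq:three}, the inequality
\[
tx+vy\ \ge\ qv+rv+qt
\]
holds at $t=v$ and at $t=\lambda v$. Both sides are affine in $t$, so it also holds at the intermediate value $t=\min\{u,\lambda v\}$. There, its left side is at most $ux+vy$, and its right side is that of~\eqref{eq:scalar}.
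\end{IEEEproof}

Consider any adaptive composition, any ordered pair of neighbors $(D_0,D_1)$, and any set $A$ of output sequences of length $i$. For a history $h$ of length $i-1$, let $A_h=\{z:(h,z)\in A\}$ and
\[
x(h)=\Pr\bigl(M_i(D_0|h)\notin A_h\bigr),\qquad y(h)=\Pr\bigl(M_i(D_1|h)\in A_h\bigr).
\]
These numbers satisfy~\eqref{eq:three}. Indeed, the first and third constraints are the TV and DP conditions for the set $A_h$, and the second is the DP condition for $A_h^c$ with the databases exchanged.

Let $p_0$ and $p_1$ be the densities of the history under $D_0$ and $D_1$, with respect to a common measure $\mu$. Conditioning on the history, the weighted error $uP_0(A^c)+vP_1(A)$ of the test $A$ equals
\[
\int\bigl[\,up_0(h)\,x(h)+vp_1(h)\,y(h)\,\bigr]\,d\mu(h).
\]
By Lemma~\ref{lem:scalar} with weights $(up_0(h),vp_1(h))$, this is at least
\[
\int\bigl[\,q\min\{\lambda up_0,vp_1\}+r\min\{up_0,vp_1\}+q\min\{up_0,\lambda vp_1\}\,\bigr]\,d\mu,
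\]
which is the right side of~\eqref{eq:rec}, by~\eqref{eq:risk}. Minimizing over $A$ proves~\eqref{eq:rec}.

Since $R_0=R_0^\star$ and $q,r\ge0$, induction gives $R_i\ge R_i^\star$ for every $i$. By~\eqref{eq:value}, $R_k(1,e^{j\eps})\ge c_j$, and (i) follows from~\eqref{eq:dp-risk}.

\subsubsection{Privacy Region}\label{sec:region}
It remains to identify the ROC curve $f$ of $k$ runs of $M^\star$. By~\eqref{eq:value}, every error pair lies on or above each of the lines
\begin{align}\label{eq:lines}
x+\lambda^jy=c_j,\qquad \lambda^jx+y=c_j,\qquad 0\le j\le k .
\end{align}
As $F$ is non-increasing, $f\ge F$.

For the reverse inequality, let $p_0$ and $p_1$ now be the probabilities of a full output sequence, and discard the sequences for which both vanish. Start from the test $A=\{p_1=0\}$, whose error pair has the form $(x_0,0)$. Add to $A$ the sequences with $p_0,p_1>0$, one at a time, in non-increasing order of $p_0/p_1$. The final test has $x=0$.

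Each added sequence has ratio $\lambda^j$ or $\lambda^{-j}$ for some $0\le j\le k$. By~\eqref{eq:minimizer}, the tests just before and just after its addition are both optimal for the weights $(1,\lambda^j)$ or $(\lambda^j,1)$, respectively. Their error pairs thus lie on the same line in~\eqref{eq:lines}, and randomizing between the two tests attains the segment joining them. Consequently, for every $t<x_0$, some attainable pair $(t,y)$ lies on one of these lines, and $f(t)\le y\le F(t)$. For $t\ge x_0$, we have $f(t)=0\le F(t)$. This proves (ii).\hfill$\blacksquare$

\end{document}
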